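# Online Knapsack with Many Bins: The Limits of Randomization

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · removable knapsack · adaptive adversary · dual bin packing

**Abstract** We prove lower bounds for randomized algorithms for the online knapsack problem with $k$ unit bins and removable items, in the model of Cygan, Jeż and Sgall.

Suppose that profits are arbitrary and only the most profitable bin counts. For every $k$, we show that no algorithm is better than $3/2$-competitive against an oblivious adversary. Against an adaptive online adversary, the optimum ratio is exactly $2$ for every $k\ge2$. Both bounds hold even if the algorithm knows the sequence of items and is uncertain only about where it ends. We also give a finite family of instances on which a second bin, given to both the algorithm and the adaptive adversary, makes the optimum ratio worse.

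When all bins count and all profits are $1$, a deterministic greedy algorithm is known to pack at most $k-1$ items fewer than the optimum. We show that no randomized algorithm has a smaller worst-case expected loss. For unit profits and sizes at most $1/m$, this determines the optimum ratio as $1+(1-1/k)/m-O(m^{-3/2})$.

## 1 Introduction

In the *removable* online knapsack problem, items with sizes and profits arrive one at a time, and the algorithm has $k$ bins of capacity $1$. Each item is either rejected on arrival or placed in one bin. A packed item may later be thrown away for good, but it may never change bins. The *max*-objective is the profit of the best bin, and the *sum*-objective is the total profit of all bins. Besides *general* instances, we consider *proportional* ones, where profits equal sizes, and *unit* ones, where all profits are $1$.

For general instances, a deterministic algorithm with one bin has unbounded competitive ratio [12,13]. Cygan, Jeż and Sgall [8] showed that either a second bin or one random bit reduces the ratio for the *max*-objective to $2$, and they asked what further bins or randomization can achieve. They also pointed out a peculiarity of the adaptive adversary. It has to pack its own bins online, so extra bins help it too, and the optimum ratio might grow with $k$.

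We study what remains impossible when the algorithm has both unlimited randomness and as many bins as it likes.

### 1.1 Previous and Related Results

#### 1.1.1 Max-*objective*

For general instances, Cygan et al. [8] gave a deterministic $2$-competitive algorithm with two bins. Their deterministic lower bounds are $2$ for $k=2$ and $\phi\approx1.618$ for $k\ge3$. For one bin, they proved a randomized lower bound of $1+1/e$, found independently by Han et al. [11], and showed that the ratio against an adaptive adversary is unbounded.

For proportional instances, Iwama and Taketomi [12] determined the deterministic ratios: $\phi$ for one bin and about $1.3815$ for more. Gehnen et al. [10] recently proved a randomized lower bound of about $1.27$ for one bin. With $k\ge2$ bins, we know of no published randomized lower bound above $1$ for either class of instances.

It matters that an item can occupy only one bin. Böckenhauer et al. [7] showed that a constant number of advice bits gives ratio $1+\varepsilon$ on general instances. So if bins could hold copies of the same item, constantly many bins would be nearly optimal. Any bound that stays away from $1$ as $k$ grows must exploit the competition between bins for items.

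#### 1.1.2 Sum-*objective*

For $k\ge2$, Cygan et al. [8] gave deterministic algorithms with ratios $3+O(1/k)$, $1.6$ and $1.5$ for the general, proportional and unit case respectively. Their analysis of the last algorithm, UNITGREEDY, shows that it loses at most $k-1$ items.

A randomized lower bound of $7/6$ for the unit case follows from work on dual bin packing [1]. Balogh et al. [4] proved a deterministic lower bound of about $1.2287$ for the unit and proportional cases with many bins, and a randomized one of $1.2$ for the proportional case. These constructions have at most two items per bin. Small items have been studied for one bin, see Fotakis et al. [9] and the references there. Without removals, the proportional case has asymptotic ratio $1+\ln2$ [6,8].

### 1.2 Our Results

Table 1 lists our lower bounds, all of which apply to randomized algorithms.

| obj | case | adversary | lower bound | upper bound |
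|---|---|---|---|---|
| max | gen | oblivious | $3/2$ (T1) | $2$ [8] |
| max | gen | adaptive | $2$ (T4) | $2$ [8] |
| max | prop | oblivious | $12/11$ (T2) | $\approx1.38$ [12] |
| $\sum$ | unit, additive loss | oblivious | $k-1$ (T3) | $k-1$ [8] |
| $\sum$ | unit, sizes $\le\frac1m$ | oblivious | $1+\frac{k-1}{km}-\frac{9}{m^{3/2}}$ (C1) | $1+\frac{k-1}{km}$ [8] |
| $\sum$ | gen or prop, sizes $\le\frac1m$ | oblivious | $1+\frac{k-1}{km}-\frac{9}{m^{3/2}}$ (C1) | $1+\frac1{m-1}$ [8] |

**Table 1** Bounds for the removable variant with any $k\ge2$. Entries are competitive ratios, except in the fourth row, which gives the supremum of the expected number of lost items. The upper bounds are deterministic and are stated in, or follow directly from, the cited articles. T and C refer to theorems and corollaries below.

The first two rows come from one construction, in which an algorithm has to collect small items while holding a large one. A bin cannot do both at once, and using two bins in turn splits the collection. Conflicts between small and large items already drive the lower bounds in [8,13], but our analysis does not depend on the number of bins. To reach $2$, the adversary must keep its own online packing nearly optimal and still stop at a moment when the algorithm's packing is poor. It does so by giving up a sparse random sample of the small items.

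Theorem 4 implies that, on general instances, the adaptive ratio is non-increasing in $k$. Nevertheless, the phenomenon suspected in [8] does occur on restricted families. On the prefixes of one four-item sequence, a second bin nearly squares the optimum ratio (Theorem 5), and on a finite family extra bins can never do more than square it (Proposition 1).

## 2 Preliminaries

We write $s(e)$ and $p(e)$ for the size and profit of an item $e$. The symbols ALG, OPT and ADV stand for the online algorithm, the offline optimum and the adaptive adversary, and also for their profits. An algorithm is $R$-competitive against an *oblivious* adversary if $\mathrm{OPT}\le R\cdot\mathbb E[\mathrm{ALG}]$ on every instance.

An *adaptive* (online) adversary [5] has $k$ bins of its own and obeys the same packing rules as the algorithm. It issues an item and deals with it before seeing ALG's response. It then observes the response and either issues another item or stops. Here $R$-competitiveness means $\mathbb E[\mathrm{ADV}]\le R\cdot\mathbb E[\mathrm{ALG}]$. We may let the adversary toss coins: if it violates this inequality on average, it does so for some fixed outcome of its coins.

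A *run* is any legal sequence of packing decisions on an instance.

### 2.1 Max-objective and conflicts between bins

We use two constructions for the *max*-objective. The lemmas about them hold for every run with any number of bins.

**Instance $I(y_1,\dots,y_N)$:** Let $0<y_1\le\dots\le y_N$ and $\delta=2^{-N-1}$. There are $N$ rounds. Round $i$ consists of a *large* item $b_i$ followed by a *small* item $a_i$, where

$$s(b_i)=1-(2^{i-1}-1)\delta,\quad p(b_i)=y_i,\qquad s(a_i)=2^{i-1}\delta,\quad p(a_i)=1 .$$

All small items fit in one bin, and no two large items do. The item $b_i$ fits together with all of $a_1,\dots,a_{i-1}$, but not with any $a_j$ for $j\ge i$.

Let $\mathrm{ALG}_i$ and $\mathrm{OPT}_i$ be the profits after round $i$. Then

$$\mathrm{OPT}_i\ge i-1+y_i. \tag{1}$$

Fix a run. A small item is *assigned* to a bin if it lies in that bin at the end of its own round. It stays assigned even if it is later removed. Let $x_i$ be the largest number of items assigned to a single bin after round $i$, with $x_0=0$. Clearly $x_i-x_{i-1}\in\{0,1\}$. We call round $i$ *growing* if this difference is $1$.

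**Lemma 1** *In every round, $\mathrm{ALG}_i\le x_i+y_i$. In a growing round,*

$$\mathrm{ALG}_i\le\max\{x_i,\ i-x_i+y_i\}.$$

*Proof* Items cannot be moved, so every small item in a bin is assigned to that bin. A bin also holds at most one large item, whose profit is at most $y_i$. This gives the first bound.

In a growing round, $a_i$ lies in a bin with $x_i$ assigned items. None of $b_1,\dots,b_i$ fits with $a_i$, so this bin has profit at most $x_i$. Any other bin has at most $i-x_i$ assigned items and one large item. □

**Instance $J(u,v)$:** Let $0<u<v<1/2$ and $u+2v>1$. The instance is proportional and has four items, of sizes $u,\ v,\ v,\ 1-u$ in this order.

No three of these items fit together, and the last one fits only with the first. The optimum profits after two, three and four items are $u+v$, $2v$ and $1$. The *loss* of a run at a given moment is $\mathrm{OPT}-\mathrm{ALG}$.

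**Lemma 2** *Every run on $J(u,v)$ satisfies the following.*

(i) *If the first two items do not share a bin after step 2, the loss after step 2 is at least $u$.*

(ii) *If the two items of size $v$ do not share a bin after step 3, the loss after step 3 is at least $v-u$.*

(iii) *If neither condition holds, the loss after step 4 is at least $1-2v$.*

*Proof* The profit is at most $v$ in (i) and at most $u+v$ in (ii). In (iii), the first three items were placed in the same bin, so the first was removed. The final profit is then at most $\max\{2v,1-u\}=2v$. □

## 3 The oblivious adversary

### 3.1 Lower bounds for the max-objective

#### 3.1.1 General case

We give each large item half the total profit of the small items so far. An algorithm can then collect all small items in one bin, or half of them together with a large item. Either choice earns about $2/3$ of the optimum. A potential function shows that switching between such strategies gains nothing in the long run.

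**Theorem 1** *For every $k$, every randomized $k$-bin algorithm for the general case has competitive ratio at least $3/2$ for the* max*-objective against an oblivious adversary.*

*Proof* Take $I(y_1,\dots,y_N)$ with $y_i=i/2$ and fix a run. Let $z_i=x_i/i\in[0,1]$ and $\Phi(z)=z^2-z$. We claim that for $2\le i\le N$,

$$\frac{\mathrm{ALG}_i}{i}+(i-1)\bigl(\Phi(z_i)-\Phi(z_{i-1})\bigr)\le1. \tag{2}$$

Write $z=z_i$ and $g=x_i-x_{i-1}$. Since $iz=(i-1)z_{i-1}+g$, we have $(i-1)(z-z_{i-1})=g-z$. By convexity of $\Phi$, the second term in (2) is at most $\Phi'(z)(g-z)=(2z-1)(g-z)$. We bound the first term by Lemma 1.

1. If $g=0$, the left side of (2) is at most
$$z+\tfrac12-(2z-1)z=1-\tfrac12(2z-1)^2 .$$
2. If $g=1$, it is at most the larger of
$$z+(2z-1)(1-z)=1-2(1-z)^2$$
and
$$\tfrac32-z+(2z-1)(1-z)=1-\tfrac12(2z-1)^2 .$$

This proves (2).

Let $H=\sum_{j=1}^{N-1}1/j$. Divide (2) by $i-1$ and sum over $i$. Since $-1/4\le\Phi\le0$ on $[0,1]$, we get

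$$\sum_{i=2}^N\frac{\mathrm{ALG}_i}{i(i-1)}\le H+\frac14 .$$

This holds for every run, and hence in expectation. On the other hand, (1) gives

$$\sum_{i=2}^N\frac{\mathrm{OPT}_i}{i(i-1)}\ge\sum_{i=2}^N\frac{3i/2-1}{i(i-1)}\ge\frac32H-1 .$$

An $R$-competitive algorithm satisfies $\mathrm{OPT}_i\le R\cdot\mathbb E[\mathrm{ALG}_i]$ for each $i$, because the instance may end after any round. Thus $R\ge(\frac32H-1)/(H+\frac14)$, which tends to $3/2$ as $N\to\infty$. □

No other choice of the $y_i$ gives a better bound. To see this, consider two deterministic algorithms. The first keeps all small items in one bin. The second uses two bins: in round $i$ it removes $b_{i-1}$, puts $b_i$ in a bin with at least half of the earlier small items, and puts $a_i$ in the other bin.

Suppose that $b_i$ is the latest large item and $t\in\{i-1,i\}$ small items have arrived. Then $\mathrm{OPT}=\max\{t,\ i-1+y_i\}$. The first algorithm earns $t$, and the second at least $\max\{t/2,\ (i-1)/2+y_i\}$. Running them with probabilities $1/3$ and $2/3$ therefore earns at least $\frac23\mathrm{OPT}$.

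#### 3.1.2 Proportional case

**Theorem 2** *For every $k$, every randomized $k$-bin algorithm for the proportional case has competitive ratio at least $12/11$ for the* max*-objective against an oblivious adversary.*

*Proof* Take $J(1/5+\varepsilon,\ 2/5)$ for a small $\varepsilon>0$, and consider its prefixes of lengths 2, 3 and 4. Their optimum profits sum to $12/5+\varepsilon$. By Lemma 2, every run loses at least $1/5-\varepsilon$ on one of them. So the algorithm's three expected profits sum to at most $11/5+2\varepsilon$. Let $\varepsilon\to0$. □

### 3.2 Lower bounds for the sum-objective

We compare our bounds with two facts from [8].

- On unit instances, $\mathrm{OPT}\le\text{UNITGREEDY}+k-1$. Once UNITGREEDY has rejected or removed an item, the free space in each of its bins is smaller than that item [8, proof of Theorem 3].
- On general instances with sizes at most $\alpha<1$, the algorithm GREEDY, which discards the items of lowest profit-to-size ratio, is $1/(1-\alpha)$-competitive [8, Lemma 1].

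Our construction builds on adaptive item sizing [2,3], which Balogh et al. [4] applied to deterministic algorithms for this problem. In that technique, a binary search decides whether an item is relatively large only after the item has been packed. We let independent coins make these decisions, so the adversary is oblivious. The few relatively large items then spoil almost all of the algorithm's bins, while the optimum keeps them together.

**Theorem 3** *Let $k\ge1$ and $m>64$ be integers. For every randomized $k$-bin algorithm for the* sum*-objective, there is a unit instance with all sizes at most $1/m$ on which*

$$\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\ge k-1-\frac{8k}{\sqrt m}.$$

*In particular, no randomized algorithm guarantees an expected loss of at most $c$ items on all unit instances, for any $c<k-1$.*

*Proof* By Yao's principle, it suffices to give a distribution over instances on which every deterministic algorithm has this expected loss. Let

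$$\rho=4/\sqrt m,\qquad K=m^2+1,\qquad 0<\delta\le(m+2)^{-3}.$$

The *excess* of an item is its size minus $1/(m+1)$.

*The instance.* Phase 1 has $km$ items. Start with $L=0$ and $U=2^{km+1}$. In each step, let $t=(L+U)/2$ and issue an item of excess $\delta K^{-t}$. Then toss a fresh coin. With probability $\rho$, call the item *high* and set $L=t$. Otherwise call it *low* and set $U=t$.

At the end of Phase 1, $U-L=2$. Let $\theta=\delta K^{-(L+1)}$. Every high item has excess at least $K\theta$, and every low item has excess in $(0,\theta]$. Phase 2 consists of $k$ items of excess $-m\theta$.

By the choice of $\delta$, all sizes lie in $(\frac1{m+2},\frac1m]$. We have the following properties.

(a) Any $m$ items fit in a bin, and no $m+2$ items do.

(b) Any $m$ low items fit together with one item of Phase 2.

(c) No $m+1$ items that include a high item fit in a bin, since their total excess is at least $K\theta-m^2\theta>0$.

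*The optimum.* Suppose there are $h$ high items. Pack Phase 1 with $m$ items per bin, confining the high items to $\lceil h/m\rceil$ bins. By (b), each other bin can take one more item. Since $\mathbb E[h]=\rho km$,

$$\mathbb E[\mathrm{OPT}]\ge km+k-1-\rho k. \tag{3}$$

*The algorithm.* Let $r=\lceil m/2\rceil$ and $\mu=\rho r\ge2\sqrt m$. For a bin $B$, let $Z_B$ count the high items among the first $r$ items of Phase 1 placed in $B$, whether or not they are later removed. If fewer than $r$ are placed there, complete the count with additional independent coins of bias $\rho$.

The size of an item depends only on the coins of earlier items, and hence so does the bin in which ALG places it. Each coin counted in $Z_B$ therefore has bias $\rho$ conditionally on all earlier coins. So $Z_B$ is binomial with parameters $r$ and $\rho$. Call $B$ *lucky* if $Z_B<\mu/2$. By Chebyshev's inequality this has probability at most $4/\mu$, so the number $\Lambda$ of lucky bins satisfies $\mathbb E[\Lambda]\le4k/\mu$.

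Call a bin *full* if it ends with $m+1$ items. Every full bin is of at least one of the following kinds.

1. It is lucky.
2. It received fewer than $r$ items in Phase 1. Then it holds at least $m+2-r\ge r$ items of Phase 2, so there are at most $k/r\le k/\mu$ such bins.
3. It received at least $\mu/2$ high items. By (c), all of them were removed.

If more than $2k/\mu$ full bins are of the third kind, then more than $k$ of the $km+k$ items were removed, and $\mathrm{ALG}<km$. Otherwise there are at most $\Lambda+3k/\mu$ full bins. In both cases, (a) gives $\mathrm{ALG}\le km+\Lambda+3k/\mu$. Hence

$$\mathbb E[\mathrm{ALG}]\le km+\frac{7k}{\mu}\le km+\frac{7k}{2\sqrt m}.$$

Subtracting this from (3) proves the bound. The last claim follows by letting $m\to\infty$. □

**Corollary 1** *Consider the* sum*-objective with $k$ bins and sizes at most $1/m$, for an integer $m\ge2$. In each of the unit, proportional and general cases, the optimum competitive ratio, deterministic or randomized, is at least*

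$$1+\frac{k-1}{km}-\frac9{m^{3/2}} .$$

*It is at most $1+\frac{k-1}{km}$ in the unit case, and at most $1+\frac1{m-1}$ in the other two.*

*Proof* The lower bound is trivial unless $1-1/k>9/\sqrt m$, so assume this; in particular $m>64$. In Theorem 3, $\mathrm{ALG}\le k(m+1)$. The ratio in the unit case is therefore at least

$$1+\frac{1-1/k-8/\sqrt m}{m+1}\ \ge\ 1+\frac{k-1}{km}-\frac1{m^2}-\frac8{m^{3/2}} .$$

Unit instances are general instances. Moreover, all sizes in the construction tend to $1/(m+1)$ as $\delta\to0$, so the same bound holds for proportional profits.

If UNITGREEDY discards nothing, it is optimal. Otherwise each of its bins has free space below $1/m$ and so holds at least $m$ items. It then packs at least $km$ items and loses at most $k-1$. The last bound is the guarantee of GREEDY with $\alpha=1/m$. □

## 4 The adaptive adversary

Throughout this section we consider the *max*-objective.

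### 4.1 General case

We now give all large items the same profit $n$, and follow the lead of the largest collection of small items over all the others combined. If this lead never gets far beyond $n$, the algorithm ends with only about half of the small items in its best bin. If it does, there are many rounds in which the leading bin holds no large item and the algorithm has about half of the optimum profit.

The adversary would like to stop in such a round. However, it must hold the current large item when it stops, which means rejecting the current small item before it sees what the algorithm does. It can afford this only rarely. As in [8, Theorem 14], the remedy is to have many chances of catching the algorithm.

**Theorem 4** *For every $k\ge2$, the optimum competitive ratio of randomized $k$-bin algorithms for the general case against an adaptive adversary is exactly $2$. The lower bound holds even for an adversary that uses one bin, fixes the items and its own packing in advance, and chooses only the stopping time adaptively.*

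*Proof* There is a deterministic $2$-competitive algorithm with two bins [8, Theorem 2]. Since $\mathrm{ADV}\le\mathrm{OPT}$, this gives the upper bound.

For the lower bound, fix a large integer $q$, and let $n=q^3$ and $N=q^4$. Take $I(y_1,\dots,y_N)$ with all $y_i=n$. For a run on the whole instance, define the *lead* $D_i=2x_i-i$. Then $D_0=0$, and the lead rises by $1$ in growing rounds and falls by $1$ in all others. Call round $i$ *critical* if it is growing and $n<D_i\le n+q^2$.

In a critical round, $x_i>i-x_i+n$. Lemma 1 thus gives

$$\mathrm{ALG}_i\le x_i\le\frac{i+n+q^2}{2}\le\Bigl(\frac12+\frac1q\Bigr)(i+n). \tag{4}$$

If the lead ever reaches $n+q^2$, then the rounds in which it first reaches $n+1,\dots,n+q^2$ are all critical. Hence a run with fewer than $q^2$ critical rounds has $D_N<n+q^2$. For such a run, Lemma 1 gives

$$\mathrm{ALG}_N\le x_N+n\le\frac{N+n+q^2}{2}+n\le\Bigl(\frac12+\frac1q\Bigr)(N+n). \tag{5}$$

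*The adversary.* Before the game, ADV marks each round independently with probability $1/q$. In round $i$ it does the following with its single bin.

1. It removes its large item, if it has one, and packs $b_i$. This item fits with all earlier small items.
2. If the round is unmarked, it removes $b_i$ and packs $a_i$. If the round is marked, it keeps $b_i$ and rejects $a_i$.
3. After ALG has dealt with $a_i$, it stops if the round is both marked and critical. In this case we say that ALG is *caught*.

If ALG is never caught, the game ends after round $N$. Let $T$ be the last round played, and let $W=\mathbb E[T]+n$.

The items do not depend on the marks. We may therefore draw ALG's run on the whole instance first, independently of the marks, and view the game as its first $T$ rounds.

*The adversary's profit.* Let $S$ be the number of unmarked rounds among the first $T$. The event $T\ge i$ is independent of the mark of round $i$, so

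$$\mathbb E[S]=\sum_{i=1}^N\Bigl(1-\frac1q\Bigr)\Pr[T\ge i]=\Bigl(1-\frac1q\Bigr)\mathbb E[T].$$

If ALG is caught, then $\mathrm{ADV}=S+n$. Otherwise $\mathrm{ADV}\ge S$ and $T/q=N/q=n$. In both cases $\mathrm{ADV}\ge S+n-T/q$, and so

$$\mathbb E[\mathrm{ADV}]\ge\Bigl(1-\frac2q\Bigr)W. \tag{6}$$

*The algorithm's profit.* Let $F$ be the event that the run has at least $q^2$ critical rounds and none of them is marked. By independence, $\Pr[F]\le(1-1/q)^{q^2}\le e^{-q}$.

Outside $F$, either ALG is caught and (4) applies to round $T$, or $T=N$ and (5) applies. On $F$ we use the bound $\mathrm{ALG}\le N+n=(q+1)n\le(q+1)W$. Altogether,

$$\mathbb E[\mathrm{ALG}]\le\Bigl(\frac12+\frac1q+(q+1)e^{-q}\Bigr)W. \tag{7}$$

For any $R<2$ and sufficiently large $q$, (6) and (7) give $\mathbb E[\mathrm{ADV}]>R\cdot\mathbb E[\mathrm{ALG}]$. This inequality then holds for some fixed set of marked rounds. With that set fixed, only the stopping time depends on ALG's actions. □

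Theorem 4 covers deterministic algorithms as a special case. Its proof, like that of Theorem 1, allows the algorithm to know the whole sequence in advance.

### 4.2 A note on different numbers of bins

Let $\mathcal F$ be a finite family of instances with positive profits that is closed under taking nonempty prefixes. Let $R_{\mathcal F}(k)$ be the optimum ratio against an adaptive adversary restricted to $\mathcal F$, when both players have $k$ bins and the algorithm knows $\mathcal F$.

**Theorem 5** *Let $0<\varepsilon\le1/100$, and let $\mathcal F$ consist of the prefixes of the proportional instance $J(\frac12-3\varepsilon,\ \frac12-\varepsilon)$. Then for every $k\ge2$,*

$$R_{\mathcal F}(1)\le1+\frac{\varepsilon}{1-4\varepsilon}<1+2\varepsilon-20\varepsilon^2\le R_{\mathcal F}(k).$$

*Proof* The middle inequality is immediate for $\varepsilon\le1/100$.

*One bin.* The algorithm packs the first two items, which is optimal if the game ends by then. When the third item arrives, it tosses a fair coin to choose between two options.

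- *Keep:* Reject the third item. If the fourth arrives, put it in place of the second. The profit is $1-4\varepsilon$ after step 3 and $1$ after step 4.
- *Swap:* Replace the first item by the third, and reject the fourth. The profit is $1-2\varepsilon$ after both steps.

The adversary deals with the third item before the coin is tossed. If it then holds the first item, its profits after steps 3 and 4 are at most those of Keep. Otherwise they are at most those of Swap.

With probability $1/2$, the algorithm picks the corresponding option and $\mathrm{ADV}\le\mathrm{ALG}$. Otherwise $\mathrm{ADV}\le\mathrm{ALG}+2\varepsilon$. So $\mathbb E[\mathrm{ADV}-\mathrm{ALG}]\le\varepsilon$, while $\mathrm{ALG}\ge1-4\varepsilon$.

*At least two bins.* Fix an algorithm, and let $\pi$ be the probability that the first two items do not share a bin after step 2.

If $\pi\ge10\varepsilon$, the adversary packs these two items together and stops. By Lemma 2(i), $\mathbb E[\mathrm{ADV}-\mathrm{ALG}]\ge\pi(\frac12-3\varepsilon)\ge2\varepsilon$.

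Otherwise, the adversary puts the first item in one bin and the next two in another. If ALG has the second and third items in a common bin after step 3, the adversary issues the fourth item and packs it with the first. If not, it stops. Either way $\mathrm{ADV}=\mathrm{OPT}$. Here $v-u=1-2v=2\varepsilon$, so Lemma 2(ii) and (iii) give $\mathbb E[\mathrm{ADV}-\mathrm{ALG}]\ge2\varepsilon(1-\pi)\ge2\varepsilon-20\varepsilon^2$.

As $\mathrm{ALG}\le1$, the bound follows in both cases. □

The size of this increase is essentially the largest possible. The proof is the simulation argument of Ben-David et al. [5], which we repeat for our maximization setting.

**Proposition 1** *For every family $\mathcal F$ as above and all $\ell\ge k$, we have $R_{\mathcal F}(\ell)\le R_{\mathcal F}(k)^2$. The exponent $2$ cannot be replaced by a smaller constant.*

*Proof* Consider the finite game in which one player issues an instance from $\mathcal F$ item by item, the other packs it into $k$ bins, and the payoff is $\mathrm{OPT}/\mathrm{ALG}$. Let $d$ be its value. By backward induction, some deterministic algorithm always earns at least $\mathrm{OPT}/d$, and some way of issuing items always forces $\mathrm{ALG}\le\mathrm{OPT}/d$. The former can ignore extra bins, so $R_{\mathcal F}(\ell)\le d$.

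Let ALG be $R$-competitive on $\mathcal F$ with $k$ bins against adaptive adversaries, and hence also against oblivious ones. Let ADV issue items in the way just described, and pack them using an independent copy of ALG. The instance is independent of the copy's coins, so

$$\mathbb E[\mathrm{OPT}]\le R\cdot\mathbb E[\mathrm{ADV}]\le R^2\cdot\mathbb E[\mathrm{ALG}]\le\frac{R^2}{d}\cdot\mathbb E[\mathrm{OPT}].$$

Thus $d\le R^2$. Finally, Theorem 5 with $\varepsilon\to0$ rules out every exponent below $2$. □

## 5 Conclusion and open problems

Two guarantees of Cygan et al. cannot be improved by randomization. One is the ratio $2$ for the *max*-objective with $k\ge2$ bins, when the adversary is adaptive. The other is the additive loss $k-1$ on unit instances, even when the adversary is oblivious.

We have not determined the oblivious ratio for the *max*-objective. The remark after Theorem 1 shows that a lower bound above $3/2$ for $k\ge2$ would need different instances. For the *sum*-objective, Corollary 1 is informative only for small items and does not improve the known ratios for unrestricted sizes.

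Theorem 5 concerns a restricted family, and Theorem 4 excludes the same effect for the class of all general instances. We do not know whether extra bins can increase the adaptive ratio on the class of all proportional instances.
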